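# On the Existence and Regularity of Distributional Policy Gradients for Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional policy gradient methods optimize a risk measure by differentiating the law of the discounted cost with respect to the policy. The framework of Yu, Xiao, and Ying [1] treats this derivative as a signed measure with a density. This paper determines when that object exists. For finite Markov decision processes with generic data, the gradient is a signed measure if and only if the entropy rate of the trajectory exceeds $\log(1/\gamma)$, where $\gamma$ is the discount factor. More generally, for every finite $q\ge1$, it has an $L^q$ density if and only if the Rényi entropy rate of order $q$ exceeds $\log(1/\gamma)$. In that case the density of the cost is real analytic in the policy. The criterion covers all softmax policies, including critical ones. Apart from one degenerate configuration, it holds for every rational discount factor and almost every cost function. The same threshold decides whether the categorical gradient stays bounded as its support is refined. Below the threshold, Conditional Value-at-Risk (CVaR) in a communicating process is smooth on no open set of policies, for generic risk levels.

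## I. Introduction

Risk-sensitive reinforcement learning (RL) controls the tail of the cumulative cost as well as its mean. A standard formulation is
$$\min_\theta\ \rho(Z_\theta^s),$$
where $Z^s_\theta$ is the discounted cost of policy $\pi_\theta$ from state $s$, and $\rho$ is a static risk measure such as CVaR [2]. Gradient formulas for this problem are usually written in terms of the derivative of a density [3], [4].

Yu, Xiao, and Ying [1] proposed to obtain this derivative from distributional RL [5]. They expand the gradient of the law $\eta^s_\theta$ of $Z_\theta^s$ as an infinite series of signed measures, and insert the density of the sum into the CVaR gradient. Their categorical algorithm, CDPG, discretizes the series. Each term is a signed measure, but the sum need not be one. Discounting contracts supports, whereas it leaves total variation unchanged. Existing total-variation results in distributional RL avoid this difficulty by assuming smooth reward densities [6], which excludes the deterministic costs of [1].

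With independent costs, $\eta_\theta^s$ is a self-similar measure, such as a Bernoulli convolution. Entropy thresholds for the existence of its density are known for typical parameters [7]–[11]. Dependent digits have been treated under a transversality condition, which restricts the contraction ratio [12]. Less is known about derivatives. Without overlaps, derivatives of the distribution function are Takagi-type functions [13], [14]. With overlaps, differentiability has been proved in weak topologies, such as the Wasserstein metric [15] and the dual of $C^3$ [16]. To our knowledge, no criterion for the derivative to be a measure was available, even for independent costs.

This paper makes the following contributions.

- In Section III, we give a necessary and sufficient condition for the distributional policy gradient to be a signed measure, and for it to have an $L^q$ density (Theorem 1). No transversality or ergodicity is assumed. Above the threshold, the series of [1] converges geometrically in norm. At and below it, the series still converges as a series of distribution functions (Proposition 1).
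- In Section IV, we show that the total mass of the categorical gradient is bounded in the support size exactly above the threshold, while the CDPG direction is consistent on both sides (Theorem 2). We also show that smoothness of the true CVaR objective fails throughout the low-entropy region (Theorem 3).
- In Section V, we compute the thresholds and the growth of the categorical gradient in examples.

Our proofs use the dimension theory of Hochman [8] and its extensions [11], [17], [18]. They also use Shmerkin's splitting of a measure into a factor of full dimension and a factor with Fourier decay [9], in the conditional form of [17]. The main new steps are a smoothing estimate that survives complex perturbations of the policy, and the converse arguments.

## II. Preliminaries

### A. Markov Decision Processes (MDPs)

Consider a finite MDP $(\mathcal S,\mathcal A,P,C,\gamma)$ with $|\mathcal A|\ge2$, costs $C(s,a)\in[0,1]$, and $\gamma\in(0,1)$. Policies are tabular softmax policies, $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$. Write
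$$c_t=C(s_t,a_t),\quad G_n=\sum_{t<n}\gamma^tc_t,\quad Z=G_\infty,\quad R=\frac1{1-\gamma},\quad \chi=\log\frac1\gamma .$$
Let $\eta_\theta^s$ and $\eta_\theta^{(s,a)}$ be the laws of $Z$ from $s$ and from $(s,a)$. Let $F^s_\theta$ be the distribution function of $\eta^s_\theta$. Put $p(s,a,s')=\pi_\theta(a|s)P(s'|s,a)$. We drop $\theta$ when it is fixed.

The recurrent classes of the state chain do not depend on $\theta$. We call them *closed classes*. A *word* is a finite or infinite sequence $w=(x_t)$ in $\mathcal S\times\mathcal A$, and $G(w)=\sum_t\gamma^tC(x_t)$. A *loop* at a state $o$ is a finite word that describes a path of positive probability from $o$ back to $o$.

### B. The Distributional Policy Gradient

For an integrable variable $W$, let $\mathbb E^s[W\delta_Z]$ be the measure $B\mapsto\mathbb E^s[W\mathbf 1_{\{Z\in B\}}]$. Let $\psi_t=\nabla_\theta\log\pi_\theta(a_t|s_t)$. Its $(s,a)$ coordinate is $\mathbf 1_{\{s_t=s\}}(\mathbf 1_{\{a_t=a\}}-\pi_\theta(a|s))$. In this notation, the series in [1, Theorem 1] is
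$$\nabla_\theta\eta_\theta^s=\sum_{t\ge0}\nu_t^s,\qquad \nu_t^s=\mathbb E^s[\psi_t\delta_Z].\tag{1}$$

It always holds in a weak sense. Let $\varphi$ be Lipschitz. We have $\mathbb E[\psi_t\varphi(G_t)]=0$ and $0\le Z-G_t\le R\gamma^t$. Hence the gradients of $\mathbb E\varphi(G_n)$ converge uniformly in $\theta$, and
$$\nabla_\theta\eta_\theta^s(\varphi):=\nabla_\theta\mathbb E^s\varphi(Z)=\mathbb E^s\sum_{t\ge0}\psi_t\big(\varphi(Z)-\varphi(G_t)\big).\tag{2}$$

**Definition 1.** The gradient $\nabla_\theta\eta^s_\theta$ *is a signed measure* if, on smooth $\varphi$, each coordinate of (2) is integration against a finite signed measure. It *has an $L^q$ density* if these measures have Lebesgue densities in $L^q(\mathbb R)$.

We write $\|\cdot\|_1$ for total variation and $\|\cdot\|_q$ for the $L^q$ norm of a density. For vectors of measures we take the maximum over coordinates.

### C. Entropy Rates

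**Definition 2.** For a closed class $K$ with stationary law $d_K$, let
$$h(K)=-\sum_{s\in K}d_K(s)\sum_{a,s'}p(s,a,s')\log p(s,a,s'),\qquad h_1(\theta)=\min_Kh(K).$$
For $q>1$, let $\Lambda_q(s,s')=\sum_ap(s,a,s')^q$ and
$$h_q(\theta)=-\frac{\log\operatorname{spr}(\Lambda_q)}{q-1},$$
where $\operatorname{spr}$ is the spectral radius.

These are the Shannon and Rényi entropy rates of the trajectory. They depend on neither $C$ nor $\gamma$. Jensen's inequality gives $d_K^\top\Lambda_q^n\mathbf 1\ge e^{-(q-1)nh(K)}$, so $h_q\le h_1$.

## III. A Sharp Threshold for the Distributional Policy Gradient

We first exclude arithmetic coincidences between the costs and the discount factor. A law has *power Fourier decay* if its characteristic function is $O(|\xi|^{-\sigma})$ for some $\sigma>0$.

**Assumption 1 (Generic data).**

1. For some $c>0$ and infinitely many $n$, all distinct words $w,w'$ of length $n$ satisfy $|G(w)-G(w')|\ge c^n$.
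2. Each closed class contains a *base state* $o$ with three distinct loops $w_0,w_1,w_2$ of equal length such that the following holds. For every $k\ge1$ and every i.i.d. sequence $Y_j$ with support $\{G(w_0),G(w_1),G(w_2)\}$, the sum $\sum_j\gamma^{kj}Y_j$ has power Fourier decay.
3. If $a\ne a'$, and $w,w'$ are eventually periodic infinite words using only action $a$ and only action $a'$ respectively, then $G(w)\neq G(w')$.

The assumption does not involve the policy, and it holds for almost all data. All proofs are in Appendix II.

**Lemma 1 (Genericity).** *Assumption 1 holds in each of the following cases.*

*(a) For every rational $\gamma$ and Lebesgue-almost every $C$, provided that $|\mathcal A|\ge3$ or no closed class is a single state.*

*(b) For every $C$ with distinct entries and every $\gamma$ outside a set of Hausdorff dimension zero.*

Our main result follows.

**Theorem 1 (Existence of the Distributional Policy Gradient).** *Suppose Assumption 1 holds. For every $\theta$ and every $1\le q<\infty$, the following are equivalent.*

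*(a) $h_q(\theta)>\log(1/\gamma)$.*

*(b) For every $s$, the gradient $\nabla_\theta\eta^s_\theta$ has an $L^q$ density.*

*(c) For every $s$, the law $\eta^s_{\theta'}$ has a density $f^s_{\theta'}$ for all $\theta'$ near $\theta$, and $\theta'\mapsto f^s_{\theta'}$ is real analytic into $L^q(\mathbb R)$ there.*

*When these hold, $\|\nu_t^s\|_q\le Me^{-bt}$ for some $M,b>0$, so (1) converges in $L^q$.*

*If $h_1(\theta)\le\log(1/\gamma)$, then $\nabla_\theta\eta_\theta^s$ is not a signed measure for any state $s$ in a closed class $K$ with $h(K)\le\log(1/\gamma)$. This last assertion uses only Assumption 1.1.*

In particular, the gradient is a signed measure at all states if and only if $h_1(\theta)>\log(1/\gamma)$, and it then automatically has a density.

**Remark 1 (Mechanism).** The norm $\|\nu_t^s\|_1=\mathbb E\,|\mathbb E[\psi_t\,|\,Z]|$ measures how much the total cost reveals about the action at time $t$. In a closed class with $h(K)\le\chi$, we show that the single number $Z$ determines the entire trajectory. When $h_1>\chi$, it forgets individual actions exponentially fast. The score $\nabla_\theta\log f_\theta^s(Z)=\sum_t\mathbb E[\psi_t|Z]$ then has finite moments of all orders, because the summands are bounded and decay geometrically in mean.

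**Remark 2 (Relation to [1]).** Under Assumption 1, Theorem 1 of [1] is an identity between signed measures at all states exactly when $h_1>\chi$. The continuity of $\partial f/\partial\theta$ assumed in its Corollary 1, if imposed at all states, requires $h_q>\chi$ for every finite $q$. If the transitions are deterministic, then $h_1\to0$ as the policy approaches any deterministic policy, so both properties eventually fail. Conversely, an action entropy above $\log(1/\gamma)\approx1-\gamma$ at every state guarantees that the gradient is a signed measure. These statements concern continuing tasks. Assumption 1 excludes the cost-free terminal state used in the convergence analysis of [1].

A weaker form of the gradient exists at every entropy.

**Proposition 1.** *Under Assumption 1, the map $\theta\mapsto F^s_\theta$ is real analytic everywhere, with values in the bounded continuous functions under the supremum norm. Moreover, $\nabla_\theta F_\theta^s(x)=\sum_t\nu_t^s((-\infty,x])$ uniformly in $x$.*

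In a closed class with $h(K)\le\chi$, the function $\nabla_\theta F^s_\theta$ is therefore continuous but of unbounded variation.

## IV. Consequences for Categorical Policy Gradient and CVaR

### A. Categorical Approximation

Let $z_i=(i-1)\Delta$ for $i=1,\dots,N$, where $\Delta=R/(N-1)$. Let $\eta_N^s=\sum_ip_i\delta_{z_i}$ be given by the fixed point of the projected Bellman operator [19]. Let $v_N$ be its lower $(1-\alpha)$-quantile. The mass of the categorical gradient and the exact CDPG direction [1] are
$$\mathcal M_N^s=\max_j\sum_{i=1}^N\Big|\frac{\partial p_i}{\partial\theta_j}\Big|,\qquad g_N=\frac1\alpha\sum_{i=1}^N\nabla_\theta p_i\,(z_i-v_N)_+ .$$
Here $\alpha\in(0,1)$ is the risk level, and $\mathrm{CVaR}_\alpha(Z)=\min_x\{x+\alpha^{-1}\mathbb E(Z-x)_+\}$.

**Theorem 2 (Categorical Dichotomy).** *Fix $\theta$.*

*(a) For all $C$ and $\gamma$, we have $\mathcal M^s_N\le2+\sqrt{\lceil\log(NR)/\chi\rceil}$. If the true CVaR is differentiable at $\theta$, then $g_N=\nabla_\theta\mathrm{CVaR}_\alpha(Z^s_\theta)+O(N^{-1}\log N)$.*

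*(b) If Assumption 1 holds and $h_1(\theta)>\chi$, then $\sup_N\mathcal M_N^s<\infty$ for every $s$.*

*(c) If Assumption 1.1 holds and $s$ lies in a closed class with $h(K)\le\chi$, then $\mathcal M_N^s\to\infty$.*

### B. Smoothness of the True Objective

The convergence analysis in [1] relies on $\beta$-smoothness, that is, a $\beta$-Lipschitz gradient. It obtains this for the categorical objective under a quantile separation assumption, with $\beta$ growing in $N$. The next result shows that smoothness cannot in general pass to the limit.

**Theorem 3 (Nowhere Smoothness).** *Suppose Assumption 1 holds and $\mathcal S$ is a single closed class. Fix $s$. For all $\alpha$ in a dense $G_\delta$ subset of $(0,1)$, the function $\theta\mapsto\mathrm{CVaR}_\alpha(Z_\theta^s)$ is not $\beta$-smooth, for any $\beta$, on any open ball in $\{\theta:h_1(\theta)<\chi\}$.*

## V. Examples

### A. Thresholds at $\gamma=0.95$

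Take one state and three actions with probabilities $(1-\epsilon,\epsilon/2,\epsilon/2)$, where $0<\epsilon\le2/3$. For almost every cost vector, Theorem 1 gives the following conditions. The first two numbers are rounded.

| Property of $\nabla_\theta\eta_\theta$ | Holds if and only if |
|---|---|
| Signed measure | $\epsilon>0.0078$ |
| Density in $L^2$ | $\epsilon>0.0255$ |
| Density in every $L^q$, $q<\infty$ | $\epsilon\ge0.05$ |

### B. A Critical Policy

Take one state, two equally likely actions with costs $0$ and $1$, and $\gamma=1/2$. Then $Z$ is uniform on $[0,2]$, Assumption 1.1 holds, and $h_1=\chi$. So the cost has a bounded density, yet its gradient is not a signed measure. Here $\nabla_\theta F_\theta$ is a rescaled Takagi function [13].

This example attains the order in Theorem 2(a). Let $n=\lceil\log_2(2N)\rceil$ and $S_n=\sum_{t<n}(c_t-\frac12)$. The proof of Theorem 2 gives $\mathcal M_N=\mathbb E|\mathbb E[S_n|Z_N]|+O(1)$ for a variable $Z_N$ with $|Z_N-Z|\le2\Delta$. This variable determines the first $n-\lceil\sqrt n\rceil$ costs except with probability $O(2^{-\sqrt n})$. Hence
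$$\mathcal M_N\sim\mathbb E|S_n|\sim\sqrt{\log_2N/(2\pi)}.$$

### C. An Exceptional Discount Factor

Keep the previous MDP and let $\gamma=(\sqrt5-1)/2$. Then $h_1>\chi$, but the law of $Z$ is singular [20]. Thus Assumption 1 cannot simply be dropped.

## VI. Conclusions

For generic data, the existence of the distributional policy gradient is decided by comparing an entropy rate with $\log(1/\gamma)$. The Shannon rate decides whether the gradient is a measure and whether its categorical approximations stay bounded. The Rényi rates decide its integrability. We have not settled the endpoint $q=\infty$, the case of repeated costs, or the exact growth of $\mathcal M_N^s$ for general low-entropy policies.

## References

[1] X. Yu, M. Xiao, and L. Ying, "On the approximation and convergence of distributional policy gradient algorithms for risk-sensitive reinforcement learning," arXiv:2405.14749.

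[2] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *J. Banking & Finance*, 2002.

[3] A. Tamar, Y. Chow, M. Ghavamzadeh, and S. Mannor, "Policy gradient for coherent risk measures," *NeurIPS*, 2015.

[4] A. Tamar, Y. Glassner, and S. Mannor, "Optimizing the CVaR via sampling," *AAAI*, 2015.

[5] M. G. Bellemare, W. Dabney, and M. Rowland, *Distributional Reinforcement Learning*. MIT Press, 2023.

[6] L. Zhang, Y. Peng, J. Liang, W. Yang, and Z. Zhang, "Estimation and inference in distributional reinforcement learning," arXiv:2309.17262.

[7] Y. Peres and B. Solomyak, "Self-similar measures and intersections of Cantor sets," *Trans. AMS*, 1998.

[8] M. Hochman, "On self-similar sets with overlaps and inverse theorems for entropy," *Ann. of Math.*, 2014.

[9] P. Shmerkin, "On the exceptional set for absolute continuity of Bernoulli convolutions," *GAFA*, 2014.

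[10] P. Shmerkin and B. Solomyak, "Absolute continuity of self-similar measures, their projections and convolutions," *Trans. AMS*, 2016, arXiv:1406.0204.

[11] P. Shmerkin, "On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions," *Ann. of Math.*, 2019.

[12] B. Bárány, K. Simon, B. Solomyak, and A. Śpiewak, "Typical absolute continuity for classes of dynamically defined measures," arXiv:2107.03692.

[13] M. Hata and M. Yamaguti, "The Takagi function and its generalization," *Japan J. Appl. Math.*, 1984.

[14] J. Jaerisch and H. Sumi, "Spectral gap property for random dynamics on the real line and multifractal analysis of generalised Takagi functions," *Comm. Math. Phys.*, 2020.

[15] B. Kloeckner, "Optimal transportation and stationary measures for iterated function systems," arXiv:1909.01655.

[16] J. F. Alves and W. Bahsoun, "Linear response for skew-product maps with contracting fibres," arXiv:2602.02317.

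[17] S. Saglietti, P. Shmerkin, and B. Solomyak, "Absolute continuity of non-homogeneous self-similar measures," *Adv. Math.*, 2018, arXiv:1709.05092.

[18] T. Jordan and A. Rapaport, "Dimension of ergodic measures projected onto self-similar sets with overlaps," *Proc. LMS*, 2021, arXiv:1908.00271.

[19] M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, and Y. W. Teh, "An analysis of categorical distributional reinforcement learning," *AISTATS*, 2018.

[20] P. Erdős, "On a family of symmetric Bernoulli convolutions," *Amer. J. Math.*, 1939.

[21] D.-J. Feng and H. Hu, "Dimension theory of iterated function systems," *Comm. Pure Appl. Math.*, 2009.

[22] M. Rowland, L. K. Wenliang, R. Munos, C. Lyle, Y. Tang, and W. Dabney, "Near-minimax-optimal distributional reinforcement learning with a generative model," *NeurIPS*, 2024.

## Appendix I. Useful Properties of Self-Similar Measures

Let $\lambda\in(0,1)$ and let $D\subset\mathbb R$ be finite. The pair $(\lambda,D)$ is *separated* if, for some $c>0$ and infinitely many $n$, distinct sequences in $D^n$ give sums $\sum_{j<n}\lambda^jd_j$ at least $c^n$ apart. A law $\mu$ has *exact dimension* $d$ if $\log\mu([x-r,x+r])/\log r\to d$ as $r\to0$, for $\mu$-almost every $x$.

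We use five published results. In each, $Y=\sum_{j\ge0}\lambda^jd_j$ with digits $d_j\in D$.

**Fact 1** ([18], with exact dimensionality from [21]). If $(\lambda,D)$ is separated and the digits are stationary and ergodic with entropy rate $h$, then the law of $Y$ has exact dimension $\min\{1,h/\log(1/\lambda)\}$.

**Fact 2** (a special case of [17, Theorems 1.2 and 1.3]). Let $(\lambda,D)$ be separated, and let $\omega=(\omega_j)$ be stationary and ergodic on a finite alphabet. Given $\omega$, let the digits be independent, with the law of $d_j$ a fixed function of $\omega_j$. If the conditional entropy $H(d_0|\omega_0)$ exceeds $\log(1/\lambda)$, then the conditional law of $Y$ has exact dimension one for almost every $\omega$.

**Fact 3** ([11, Theorem 6.2]). Let $(\lambda,D)$ be separated and $q>1$. Let the digits be i.i.d. with probabilities $p_d$ satisfying $\sum_dp_d^q\le\lambda^{q-1}$. Then $\sum_I\mathbb P(Y\in I)^q=r^{q-1+o(1)}$, where $I$ runs over a grid of intervals of length $r\to0$.

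**Fact 4** ([10, Proposition 3.1]). There is a set $E\subset(0,1)\times\mathbb R$ of Hausdorff dimension zero with the following property. If the digits are i.i.d. with support $\{x_0<x_1<x_2\}$ and $\big(\lambda,\frac{x_2-x_0}{x_1-x_0}\big)\notin E$, then $Y$ has power Fourier decay.

**Fact 5** ([8, Theorem 1.8]). For fixed $D$, the pair $(\lambda,D)$ is separated for all $\lambda$ outside a set of Hausdorff dimension zero.

The smallest gap between the values $G(w)$ of words of length $n$ is nonincreasing in $n$, since one may append a common letter. Hence Assumption 1.1 implies that $G$ is injective on words of each length. It also implies that $(\gamma^k,\{G(w):|w|=k\})$ is separated for every $k$. Separation passes to subsets and translates of the digit set.

## Appendix II. Omitted Proofs

The letter $M$ denotes constants that may change between occurrences. They may depend on the MDP, $\theta$, and $q$, but not on $n,t,r,\varepsilon$, or $N$.

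### A. Proofs in Section III

**Proof of Lemma 1.** (a) Let $\gamma$ have denominator $b$. Write $G(w)=\langle C,\mathbf m(w)\rangle$, where $\mathbf m(w)=\sum_t\gamma^te_{x_t}$.

Take distinct words $w,w'$ of length $n$. Some coordinate of $\mathbf m(w)-\mathbf m(w')$ is a nonzero polynomial in $\gamma$ with coefficients in $\{0,\pm1\}$. By the rational root theorem its value is nonzero, so its modulus is at least $b^{-n}$. The set of $C$ for which some pair has $|G(w)-G(w')|<c^n$ thus has measure at most $2(cb|\mathcal S|^2|\mathcal A|^2)^n$. For small $c$, the Borel–Cantelli lemma gives Assumption 1.1.

Next fix a closed class $K$ and a state $o\in K$. At each other state of $K$, select an action that can decrease the graph distance to $o$. Let $u,v$ be loops at $o$ that begin with two different actions and then return along shortest paths using the selected actions. Together they use at most $|K|+1$ state-action pairs. By hypothesis $|K||\mathcal A|>|K|+1$, so some pair $x$ of the class occurs in neither. Let $y$ be a loop through $x$, and put
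$$w_0=uvy,\qquad w_1=vuy,\qquad w_2=yuv.$$
The vector $\mathbf m(w_1)-\mathbf m(w_0)$ is nonzero and has zero $x$-coordinate. The $x$-coordinate of $\mathbf m(w_2)-\mathbf m(w_0)$ is $(1-\gamma^{|u|+|v|})\mathbf m_x(y)\neq0$. So the two vectors are linearly independent.

For each ordering of the values $G(w_i)$, the ratio in Fact 4 is therefore a ratio of independent linear forms in $C$. For almost every $C$ it avoids the projection of $E$ to the second coordinate, which is a null set. This gives Assumption 1.2. Assumption 1.3 excludes only countably many proper hyperplanes.

(b) Fact 5 gives Assumption 1.1. Take loops $u,v$ of equal length that begin with different actions, and use $uu,uv,vu$. Fact 4 gives Assumption 1.2 unless some $\gamma^k$ lies in the projection of $E$ to the first coordinate. Such $\gamma$ form a set of dimension zero. Assumption 1.3 excludes only the zeros of countably many nonzero power series. ∎

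We now prepare the implication (a)⇒(c) of Theorem 1. Let $L_t(s,a)$ be complex numbers with $|L_t-1|\le\varepsilon\le1$, and define
$$W_n=\prod_{t<n}L_t(s_t,a_t),\qquad \mu_n=\mathbb E^s[W_n\delta_Z].$$
Fix a smooth probability density $\Phi$ supported in $[-1,1]$. Put $\Phi_r(x)=r^{-1}\Phi(x/r)$ and $\kappa_r=\Phi_{r/2}-\Phi_r$.

**Lemma 2 (Weighted Smoothing).** *Suppose Assumption 1 holds and $h_1>\chi$. There are $M,b>0$ such that, for all $s$, $n$, $r>0$ and all such factors $L_t$,*
$$\|\kappa_r*\mu_n\|_1\le Me^{M\varepsilon n}r^b.\tag{3}$$

*Proof.* The left side is at most $2e^{\varepsilon n}$. So only $r\le1$ matters, and we may decrease $b$ freely.

Let $T$ be the first visit to a base state. It has an exponential tail. Suppose (3) holds from base states. Conditioning on the path up to $T$ then gives, from any state, the bound $Me^{M\varepsilon n}r^b\,\mathbb E\gamma^{-bT}$. The expectation is finite for small $b$. We may thus start at the base state $o$ of a closed class $K$.

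*Step 1: a factor with Fourier decay.* Let $K_0$ be the cyclic class of $o$. Choose a multiple $\ell_0$ of the period such that every state of $K_0$ is joined to $o$, and from $o$, by paths of length $\ell_0$. Put $\ell=2\ell_0+|w_0|$. Let $k$ be a large multiple of the period, and put $\lambda=\gamma^k$. Define
$$\omega_j=(s_{kj},s_{kj+\ell},s_{k(j+1)}),\qquad U_j=\sum_{0\le t<\ell}\gamma^tc_{kj+t},\qquad V_j=\sum_{\ell\le t<k}\gamma^tc_{kj+t}.$$
Then $Z=U+V$, where $U=\sum_j\lambda^jU_j$ and $V=\sum_j\lambda^jV_j$.

Given $\omega$, the path segments between the recorded states are independent, and their laws depend only on their endpoints. Split $W_n=W'W''$ into the factors from the $U$-segments and those from the $V$-segments.

A $U$-segment can go to $o$ in $\ell_0$ steps, follow any of the three loops, and then go to its prescribed endpoint. So, given $\omega$, the variable $U_j$ takes each of three values $x(\omega_j)+\gamma^{\ell_0}G(w_i)$ with probability at least some $p_0>0$.

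Let $Y$ take the values $\gamma^{\ell_0}G(w_i)$ with probabilities $(1-2p_1,p_1,p_1)$, where $p_1=\min\{p_0^2,1/8\}$. Put $B(\xi)=|\mathbb Ee^{i\xi Y}|$, so $B\ge1/2$. For independent copies $X,X'$ of any variable,
$$1-|\mathbb Ee^{i\xi X}|^2=\mathbb E[1-\cos\xi(X-X')].$$
Comparing the weights of pairs of distinct values gives $|\mathbb E[e^{i\xi U_j}|\omega]|\le B(\xi)$.

The product of the factors $L_t$ in one $U$-segment differs from $1$ by at most $2^\ell\varepsilon$. Inserting it increases this bound by a factor of at most $1+2^{\ell+1}\varepsilon$. At most $n$ segments carry such factors. By Assumption 1.2, the measure $\mu'_\omega=\mathbb E[W'\delta_U|\omega]$ therefore satisfies
$$|\widehat{\mu'_\omega}(\xi)|\le e^{M\varepsilon n}\prod_{j\ge0}B(\lambda^j\xi)\le Me^{M\varepsilon n}|\xi|^{-\sigma}\tag{4}$$
for some $\sigma\in(0,1)$, uniformly in $\omega$. This step did not use $h_1>\chi$.

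*Step 2: a factor of dimension one.* Draw $s_0$ temporarily from $d_K$ conditioned on $K_0$. For large $k$, the sequence $\omega$ is then a stationary irreducible Markov chain on $K_0^3$. The value $V_0$ determines its word, and $k-\ell$ is a multiple of the period. Hence
$$H(V_0|\omega_0)\ge(k-\ell)h(K)-3\log|\mathcal S|.$$
Fix $k$ so large that this exceeds $k\chi$. The digit set of $V$ is a translate of a subset of $\{G(w):|w|=k\}$, so it is separated. By Fact 2, the conditional law $\zeta_\omega$ of $V$ has exact dimension one almost surely. Every state of $K_0$ has positive initial probability, so the same holds from each of them.

*Step 3: non-concentration outside an exponentially unlikely event.* This step plays the role of the continuity of $L^q$ dimensions in [10].

Put $\delta=\sigma/3$. For an integer $m$, put $\varrho=\lambda^m$ and group the digits as
$$V=\sum_{i\ge0}\varrho^iV^{[i]},\qquad V^{[i]}=\sum_{j<m}\lambda^jV_{im+j}.$$
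Call group $i$ *light* if the conditional law of $V^{[i]}$ given $\omega$ assigns mass at most $\varrho^{1-\delta}$ to the ball of radius $(R+1)\varrho$ about its realized value. Otherwise call it *heavy*. This depends only on the part of the path in that group.

For group $0$, that mass is at most the $\zeta_\omega$-mass of the ball of radius $(3R+1)\varrho$ about $V$. By Step 2, the probability of being heavy tends to zero as $m\to\infty$, from every state of $K_0$. Fix $m$ so that this probability is at most $4^{-1/\delta}$ and $\varrho^{-\delta}\ge2$.

Let $E_J$ be the event that at most $\delta J$ of the first $J$ groups are heavy. The Markov property and a union bound over sets of groups give
$$\mathbb P(E_J^c)\le2^J4^{-J}=2^{-J}.\tag{5}$$

Let $I$ be an interval of length $\varrho^J$, and let $i<J$. Given $\omega$ and the earlier groups, the event $V\in I$ confines $V^{[i]}$ to an interval of length $(R+1)\varrho$. If this interval contains a light value, its conditional mass is at most $\varrho^{1-\delta}$. Multiply these bounds over a prescribed set of at least $(1-\delta)J$ light groups, and sum over such sets. We obtain
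$$\mathbb P(V\in I,\ E_J\,|\,\omega)\le2^J\varrho^{(1-\delta)^2J}\le\varrho^{(1-\sigma)J}.\tag{6}$$

*Step 4: combining the factors.* Choose $J$ with $\varrho^{J+1}<r\le\varrho^J$, and put $\mu''_\omega=\mathbb E[W''\mathbf 1_{E_J}\delta_V|\omega]$. The event $E_J$ is determined by $\omega$ and the $V$-segments. Conditional independence and (5) therefore give
$$\|\mu_n-\mathbb E[\mu'_\omega*\mu''_\omega]\|_1\le e^{\varepsilon n}2^{-J}.$$
By (6), the measure $|\mu''_\omega|$ gives mass at most $Me^{\varepsilon n}r^{1-\sigma}$ to every interval of length $r$.

The kernel $\kappa_1$ is smooth and has integral zero, so $|\widehat{\kappa_1}(u)|^2|u|^{-2\sigma}\le M/(1+u^2)$. Plancherel's theorem and (4) yield
$$\begin{aligned}
\|\kappa_r*\mu'_\omega*\mu''_\omega\|_2^2
&\le Me^{M\varepsilon n}r^{2\sigma}\int\frac{|\widehat{\mu''_\omega}(\xi)|^2}{1+r^2\xi^2}\,d\xi\\
&\le Me^{M\varepsilon n}r^{2\sigma-1}\iint e^{-|x-y|/r}\,d|\mu''_\omega|(x)\,d|\mu''_\omega|(y)\\
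&\le Me^{M\varepsilon n}r^{\sigma}.
\end{aligned}$$
The convolution is supported in $[-1,R+1]$, so its $L^1$ norm is at most $Me^{M\varepsilon n}r^{\sigma/2}$. Finally, $2^{-J}\le2r^{\log2/\log(1/\varrho)}$. Averaging over $\omega$ proves (3). ∎

**Lemma 3.** *Suppose Assumption 1 holds and $h_q>\chi$, where $1\le q<\infty$. Then $\mu_n$ has an $L^q$ density. Moreover, for some $M$ and $b\in(0,1]$,*
$$\|\mu_n-\Phi_r*\mu_n\|_q\le Me^{M\varepsilon n}r^b\qquad(0<r\le1).\tag{7}$$

*Proof.* It suffices to prove (3) in $L^q$ for $r\le1$. Indeed, summing over the scales $r2^{-j}$ then shows that $\Phi_{r2^{-j}}*\mu_n$ is Cauchy in $L^q$. Its weak limit is $\mu_n$, and (7) follows. For $q=1$ we are done by Lemma 2.

Let $q>1$, and choose $q'>q$ with $h_{q'}>\chi$. For a word $w$ of length $k$, let $p(w)$ be its probability given its first state. For large $k$,
$$\sum_wp(w)=|\mathcal S|,\qquad\sum_wp(w)^{q'}\le\mathbf 1^\top\Lambda_{q'}^{k-1}\mathbf 1\le\gamma^{k(q'-1)}.$$
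Let $\zeta$ be the law of $\sum_j\gamma^{kj}d_j$, where the i.i.d. digits equal $G(w)$ with probability $p(w)/|\mathcal S|$. Fact 3 applies to $\zeta$ with exponent $q'$.

In the MDP, $m$ consecutive words have probability at most $\prod_jp(w_j)$. So for every interval $I$,
$$\eta^s(I)\le|\mathcal S|^m\,\zeta\big(I+[-R\gamma^{km},R\gamma^{km}]\big).$$
Choose $m$ with $\gamma^{km}$ comparable to $r$. Fact 3 gives $\|\Phi_r*\eta^s\|_{q'}\le r^{-\log|\mathcal S|/(k\chi)-o(1)}$.

Since $k$ is arbitrary and $|\mu_n|\le e^{\varepsilon n}\eta^s$, for each $\delta>0$ we get
$$\|\kappa_r*\mu_n\|_{q'}\le M_\delta e^{\varepsilon n}r^{-\delta}.$$
Lemma 2 applies because $h_1\ge h_q$. Interpolating between $L^1$ and $L^{q'}$, with $\delta$ small, leaves a positive power of $r$ in $L^q$. ∎

The next two lemmas give the converse. Call a closed class *decodable* if, from each of its states, $(a_0,s_1)$ is almost surely a function of $Z$. In that case $(Z-c_0)/\gamma$ is also a function of $Z$. By induction, $Z$ then determines the whole trajectory.

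**Lemma 4.** *Under Assumption 1.1, a closed class with $h(K)\le\chi$ is decodable.*

*Proof.* Start the chain from $d_K$. Let $X$ be its word of length $n$, and let $Q=\lfloor Z/\gamma^n\rfloor$. By Fact 1, the law of $Z$ has exact dimension $h(K)/\chi$. It has compact support, so its entropy dimension is the same, and $H(Q)=nh(K)+o(n)$.

Also $H(X)=nh(K)+O(1)$. Since $0\le Z-G_n\le R\gamma^n$, we have $H(Q|X)=O(1)$. Thus
$$H(X|Z)\le H(X|Q)=H(X)+H(Q|X)-H(Q)=o(n).$$
Given the path up to $s_t$, knowing $Z$ is equivalent to knowing the discounted cost from time $t$. The chain rule, the Markov property, and stationarity give
$$H(X|Z)\ge(n-1)H(a_0,s_1\,|\,s_0,Z).$$
Hence $H(a_0,s_1|s_0,Z)=0$. ∎

**Lemma 5.** *If $s$ lies in a decodable closed class, then $\partial\eta^s/\partial\theta_{s,a}$ is not a signed measure, for any $a$.*

*Proof.* Call this derivative $D$. Let $0=\tau_0<\tau_1<\cdots$ be the visits to $s$. For smooth bounded $\varphi$, put
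$$S_n=\sum_{i<n}\big(\mathbf 1_{\{a_{\tau_i}=a\}}-\pi(a|s)\big),\qquad\varphi_n(z)=\mathbb E\,\varphi(G_{\tau_n}+\gamma^{\tau_n}z).$$
Split the absolutely convergent sum (2) at $\tau_n$. The strong Markov property gives
$$D(\varphi)=\mathbb E[S_n\varphi(Z)]+D(\varphi_n).$$
Suppose $D$ is a signed measure. Since $\|\varphi_n\|_\infty\le\|\varphi\|_\infty$, we get $\|\mathbb E[S_n\delta_Z]\|_1\le2\|D\|_1$ for all $n$. By decodability the left side equals $\mathbb E|S_n|$. But $S_n$ is a centered binomial variable with parameter $\pi(a|s)\in(0,1)$, so $\mathbb E|S_n|\to\infty$. ∎

**Proof of Theorem 1.** *(a)⇒(c), and geometric decay.* Suppose the factors also satisfy $\sum_a\pi(a|s)L_t(s,a)=1$. Then $L_n(s_n,a_n)-1$ has mean zero given the path up to $s_n$. Therefore
$$\Phi_r*(\mu_{n+1}-\mu_n)=\mathbb E\Big[W_n\,(L_n-1)\big(\Phi_r(\cdot-Z)-\Phi_r(\cdot-G_n)\big)\Big].$$
Its $L^q$ norm is at most $e^{\varepsilon n}R\gamma^n\|\Phi_r'\|_q\le Me^{\varepsilon n}\gamma^nr^{-2}$. Take $r=\gamma^{n/3}$ and apply (7) to $\mu_n$ and $\mu_{n+1}$. This gives
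$$\|\mu_{n+1}-\mu_n\|_q\le Me^{M\varepsilon n}\gamma^{bn/3}.\tag{8}$$
Fix $\varepsilon>0$ so small that the right side decays geometrically.

For $\theta'$ in a small complex neighborhood of $\theta$, the factors $L_t=\pi_{\theta'}/\pi_\theta$ satisfy both requirements. Each $\mu_n$ is a finite linear combination of fixed $L^q$ functions, each dominated by the density of $\eta^s_\theta$. The coefficients are holomorphic in $\theta'$. By (8), $\mu_n$ converges uniformly to a holomorphic $L^q$-valued function.

For real $\theta'$, the measure $\mu_n$ is the law of $Z$ when $\pi_{\theta'}$ is used for $n$ steps and $\pi_\theta$ afterwards. It converges weakly to $\eta^s_{\theta'}$. This proves (c).

Now let $L_t=1+\varepsilon\psi_t^{(j)}$ for one time $t$ and one coordinate $j$, and let all other factors equal $1$. Then $\mu_{t+1}-\mu_t$ is $\varepsilon$ times the $j$th coordinate of $\nu^s_t$. So (8) gives the geometric decay.

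*(c)⇒(b).* The $L^q$ derivative represents the functional (2).

*The last assertion.* This follows from Lemmas 4 and 5. It also gives (b)⇒(a) for $q=1$.

*(b)⇒(a) for $q>1$.* We first show that every $\eta^s$ has an $L^q$ density. Separating the term $t=0$ in (2) gives
$$\nabla\eta^s=\nu_0^s+\sum_{a,s'}p(s,a,s')\,(z\mapsto C(s,a)+\gamma z)_\#\nabla\eta^{s'},$$
where $\#$ denotes pushforward. So (b) implies $\nu_0^s\in L^q$. The $(s,a)$ coordinate of $\nu^s_0$ is $\pi(a|s)(\eta^{(s,a)}-\eta^s)$.

Let $\Sigma^s$ be the compact set of points having no neighborhood on which $\eta^s$ has an $L^q$ density. We have just shown that $\eta^{(s,a)}$ has the same such set. Since $\eta^{(s,a)}$ is a positive mixture of affine images of the measures $\eta^{s'}$,
$$\Sigma^s=\bigcup_{s':\,P(s'|s,a)>0}\big(C(s,a)+\gamma\Sigma^{s'}\big)\qquad\text{for every }a.$$

For nonempty $\Sigma^s$, put $z(s)=\max\Sigma^s$. For each $a$ we can fix a successor $s'$ with $\Sigma^{s'}\ne\emptyset$ and $z(s)=C(s,a)+\gamma z(s')$. Iterating produces an eventually periodic word that uses only action $a$ and has value $z(s)$. Doing this for two actions contradicts Assumption 1.3. Hence every $\Sigma^s$ is empty. By compactness, $\eta^s$ has a density $f^s\in L^q$.

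The Bellman equation now reads
$$f^s(z)=\sum_{a,s'}\frac{p(s,a,s')}{\gamma}f^{s'}\Big(\frac{z-C(s,a)}\gamma\Big).$$
Put $x_s=\|f^s\|_q^q>0$. The $q$th power of a sum of nonnegative numbers is at least the sum of their $q$th powers, so
$$x\ge\gamma^{1-q}\Lambda_qx.\tag{9}$$
Equality in row $s$ means that, almost everywhere, at most one summand is nonzero. In that case $Z$ determines $(a_0,s_1)$ from $s$.

Suppose $h_q\le\chi$, that is, $\gamma^{1-q}\operatorname{spr}(\Lambda_q)\ge1$. Let $y\ge0$ be a nonzero left eigenvector of $\Lambda_q$ for its spectral radius. Multiplying (9) by $y$ forces equality in every row with $y_s>0$. The eigenvector equation shows that the support of $y$ is closed under transitions. It therefore contains a decodable closed class. Lemma 5 then contradicts (b). ∎

**Proof of Proposition 1.** With all factors equal to $1$, Step 1 of Lemma 2 gives $|\widehat{\eta^o}(\xi)|\le M|\xi|^{-\sigma}$ at every base state, whatever the entropy. The standard concentration inequality
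$$\eta^o(I)\le M|I|\int_{|\xi|\le1/|I|}|\widehat{\eta^o}(\xi)|\,d\xi$$
gives $\eta^o(I)\le M|I|^\sigma$ for all intervals $I$. Conditioning on the first visit to a base state extends this to every $s$, with a smaller $\sigma$.

For factors with $\sum_a\pi(a|s)L_t(s,a)=1$, we then have
$$\begin{aligned}
|(\mu_{n+1}-\mu_n)((-\infty,x])|&=\big|\mathbb E[W_n(L_n-1)(\mathbf 1_{\{Z\le x\}}-\mathbf 1_{\{G_n\le x\}})]\big|\\
&\le e^{\varepsilon n}\eta^s\big((x,x+R\gamma^n]\big)\le Me^{\varepsilon n}\gamma^{\sigma n}.
\end{aligned}$$
The distribution functions involved are continuous, because $\eta^s$ has no atoms. The argument following (8) now applies in the supremum norm. ∎

### B. Proofs in Section IV

**Proof of Theorem 2.** We represent the categorical projection by random rounding, as in [22]. Let $u_t$ be i.i.d. uniform on $[0,1)$ and independent of the trajectory. Put
$$\Gamma_t(z)=\Delta\lfloor(c_t+\gamma z)/\Delta+u_t\rfloor,\qquad A_m=\Gamma_0\circ\cdots\circ\Gamma_{m-1}.$$
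For $m\ge1$, the map $A_m$ is nondecreasing and sends $[0,R]$ into the grid. Given the trajectory, $A_m(z)$ has mean $G_m+\gamma^mz$. Hence, if $z,z'$ are independent of $u_0,\dots,u_{m-1}$, then conditionally on them and on the trajectory,
$$\Delta\,\mathbb P(A_m(z)\ne A_m(z'))\le\mathbb E|A_m(z)-A_m(z')|=\gamma^m|z-z'|.\tag{10}$$

The law of $A_m(0)$ is the $m$th projected Bellman iterate of $\delta_0$. So the increasing limit $Z_N=\lim_mA_m(0)$ has law $\eta^s_N$. Summing the rounding errors gives $|Z_N-Z|\le R\Delta$.

We have $\mathbb E[\psi_t\delta_{A_t(0)}]=0$. Differentiating the law of $A_m(0)$ and using (10) to pass to the limit gives
$$\nabla\eta_N^s=\sum_{t\ge0}\mathbb E[\psi_t\delta_{Z_N}],\qquad\|\mathbb E[\psi_t\delta_{Z_N}]\|_1\le2(N-1)\gamma^t.\tag{11}$$

(a) Let $n=\lceil\log(NR)/\chi\rceil$. The terms with $t\ge n$ have total mass at most $2$. Each coordinate of $\psi_t$ is a martingale difference bounded by $1$, so the sum of the first $n$ terms has mass at most $\sqrt n$.

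Let $v$ be the lower $(1-\alpha)$-quantile of $Z$. Then $|v_N-v|\le R\Delta$. With $v$ held fixed, the function $v+\alpha^{-1}\mathbb E(Z-v)_+$ of the policy bounds CVaR from above and touches it at $\theta$. At a point of differentiability, the true gradient is therefore $\alpha^{-1}\sum_t\mathbb E[\psi_t(Z-v)_+]$.

By (11), $g_N=\alpha^{-1}\sum_t\mathbb E[\psi_t(Z_N-v_N)_+]$. In each coordinate, the $t$th expectations differ by at most $2R\Delta$. By (2) and (10), each is at most $R\gamma^t$ in modulus. Finally, $\sum_t\min\{\Delta,\gamma^t\}=O(N^{-1}\log N)$.

(b) Let $t\ge2$ and $m=\lfloor t/2\rfloor$. Let $Z'$ and $Z'_N$ be the true and rounded discounted costs from time $m$. Then $Z_N=A_m(Z_N')$ and $|Z'_N-Z'|\le R\Delta$. By (10), $\mathbb P(Z_N\ne A_m(Z'))\le R\gamma^m$.

The Markov property gives $\mathbb E[\psi_t\delta_{A_m(Z')}]=\mathbb E[(A_m)_\#\nu^{s_m}_{t-m}]$. Hence
$$\|\mathbb E[\psi_t\delta_{Z_N}]\|_1\le2R\gamma^m+\max_{s'}\|\nu^{s'}_{t-m}\|_1.$$
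This bound does not depend on $N$, and it is summable in $t$ by Theorem 1.

(c) The termwise comparison in (a) shows that $\nabla\eta^s_N(\varphi)\to\nabla\eta^s(\varphi)$ for every smooth $\varphi$. If $\mathcal M^s_N$ were bounded along a subsequence, a weak-* limit would represent $\nabla\eta^s$ as a signed measure. This contradicts Theorem 1. ∎

**Proof of Theorem 3.** Fix a ball $B\subset\{h_1<\chi\}$ with rational center and radius, and an integer $\beta$. A function $\rho$ is $\beta$-smooth on $B$ exactly when both functions $\frac\beta2\|\theta\|^2\pm\rho$ are convex there. CVaR is continuous in $\alpha$, so the set of levels at which it is $\beta$-smooth on $B$ is closed. By Baire's theorem, it suffices to show that this set contains no open interval. Suppose it contains an open interval $J$.

*Step 1: some $\theta_0\in B$ and $x_0$ satisfy $1-F_{\theta_0}(x_0)\in J$ and $\nabla F_{\theta_0}(x_0)\ne0$.* Suppose not. Fix $\theta_1\in B$ and a compact interval $I$ of positive $\eta^s_{\theta_1}$-mass with $1-F_{\theta_1}(I)\subset J$. By Proposition 1, this inclusion persists for $\theta$ near $\theta_1$, so $F_\theta=F_{\theta_1}$ on $I$ for such $\theta$.

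The law $\eta^s_\theta$ is absolutely continuous with respect to the law of $Z$ under the stationary chain. By Fact 1, it has exact dimension $h_1(\theta)/\chi$. Thus $h_1$ is constant near $\theta_1$. Being analytic, it is constant everywhere.

This is impossible. As a function of the stationary state-action law, $h_1$ is the conditional entropy $H(a|s)$ plus a linear term. The midpoint of the stationary laws of two distinct softmax policies is the stationary law of a third. By strict concavity of entropy, $h_1$ at this midpoint exceeds the average of its two endpoint values.

*Step 2: nearby quantiles are Lipschitz.* Choose a direction $e$, and write $F_u=F_{\theta_0+ue}$, so that $\partial_uF_u(x_0)\ne0$ at $u=0$.

The support of $\eta^s_\theta$ does not depend on $\theta$, and there are no atoms. So every $F_u$ is constant on the compact level set $\{x:F_0(x)=F_0(x_0)\}$. By continuity, there are an interval $I$ containing this set in its interior and numbers $c,u_0>0$ such that
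$$|\partial_uF_u(x)|\ge c\qquad(x\in I,\ |u|\le u_0).\tag{12}$$
After decreasing $u_0$, there is an open interval $J'\subset J$ such that the lower $(1-\alpha)$-quantile $v_\alpha(u)$ lies in $I$ for all $\alpha\in J'$ and $|u|\le u_0$.

Fix $\alpha\in J'$ and put $\Psi(u,x)=x+\alpha^{-1}\int_x^R(1-F_u(y))\,dy$. CVaR equals $\min_x\Psi(u,x)$ and is differentiable by hypothesis. Its derivative is therefore $\partial_u\Psi(u,v_\alpha(u))$, and this is Lipschitz in $u$.

By Proposition 1, $\partial_u\Psi$ is Lipschitz in $u$, uniformly in $x$. Its $x$-derivative is $\alpha^{-1}\partial_uF_u(x)$, which has constant sign and is bounded away from zero by (12). Hence $v_\alpha$ is Lipschitz.

*Step 3: contradiction.* Each $F_u$ is singular, because its law has dimension below one. By the de la Vallée Poussin theorem, $F_u'=+\infty$ almost everywhere with respect to that law. Thus $F_u'(v_\alpha(u))=+\infty$ for almost every $\alpha$. By Fubini's theorem, some $\alpha\in J'$ has this property for almost every $u$.

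Since $F_u(v_\alpha(u))=1-\alpha$ for all $u$,
$$|F_u(v_\alpha(u'))-F_u(v_\alpha(u))|=|F_u(v_\alpha(u'))-F_{u'}(v_\alpha(u'))|\le M|u'-u|.$$
It follows that $v_\alpha'(u)=0$ for almost every $u$. Being Lipschitz, $v_\alpha$ is a constant $v\in I$. Then $F_u(v)=1-\alpha$ for all $|u|\le u_0$, contradicting (12). ∎
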